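# The Sampling Cost of #DNN-Verification: A Lower Bound and a Subquadratic Counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** `CountingProVe` estimates the number of unsafe inputs of a neural network by splitting the input domain and sampling violation points in the resulting boxes. We ask how much better splitting strategies can achieve. In our model the network has $d$ inputs of $b$ bits each and is accessed only through an exact sampler of the safe or unsafe points of a box. The goal is relative error $\varepsilon$.

When $db$ exceeds a constant multiple of $\log(db/\varepsilon)$, we prove that every counter needs $\tilde\Omega(db^2/\varepsilon^2)$ calls, even on ReLU networks of polynomial size. A counter that halves the inputs in an order fixed in advance needs $\tilde\Omega(d^2b^2/\varepsilon^2)$ calls, which is the cost of the classical reduction from counting to sampling. We then show that this quadratic cost is avoidable: with randomized node selection, $\tilde O(d^{6/5}b^2/\varepsilon^2)$ calls suffice for every unsafe set. The optimal cost in this model is thus determined up to logarithms and a factor $d^{1/5}$.

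## 1 Introduction

When a Deep Neural Network (DNN) controls a safety-critical system, one counterexample says little about the risk of deploying it. Marzari et al. [2023] therefore introduced the *#DNN-Verification* problem, which asks how many inputs violate a safety property. They proved it #P-complete and proposed `CountingProVe`, a randomized counter modelled on the #SAT method of Gomes et al. [2007].

`CountingProVe` visits the input nodes cyclically. At each step it samples violation points, cuts the current node at their median, and keeps one side. A verifier then counts the violations in the last, small box. The resulting lower bound is valid with high probability for any splitting heuristic, but its quality depends on the heuristic and on the number of samples. Marzari et al. name node selection and bisection as the parts to optimize next.

In this paper, we study how much such optimizations can gain. We give the counter a perfect sampler for every box, and we ask how many samples it needs to estimate the count within a factor $1\pm\varepsilon$.

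Let $n=db$ be the total number of input bits. The standard method, going back to Jerrum et al. [1986], estimates $n$ successive conditional probabilities and uses about $n^2/\varepsilon^2$ samples. Adar [2025] shows that this is the right order for estimating point probabilities of a general distribution when only prefixes can be fixed. Ron and Tsur [2016] count hidden sets from interval samples by median splitting and extend their algorithm to boxes, but give no lower bound for adaptive sampling. Štefankovič et al. [2009] need only nearly linearly many samples, but these come from weighted Gibbs distributions, which a box sampler does not provide.

Our contributions, all in the box-sampling model, are the following:

- We prove that $\tilde\Omega(db^2/\varepsilon^2)$ calls are necessary for every node selection and bisection strategy, provided that $n$ is at least a constant multiple of $\log(n/\varepsilon)$ (Theorem 1).
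- Under the same assumption, we deduce that halving the nodes in a fixed order, such as the cyclic one, costs $\tilde\Omega(d^2b^2/\varepsilon^2)$ calls (Corollary 2).
- We construct `ShuffleCount`, which needs only $\tilde O(d^{6/5}b^2/\varepsilon^2)$ calls and assumes nothing about the unsafe set (Theorem 3).

We know of no earlier counter for arbitrary subsets of $\{0,1\}^d$ that uses $d^{2-\Omega(1)}$ subcube samples. We do not close the gap between the exponents $1$ and $6/5$.

## 2 Preliminaries

A ReLU network $\mathcal N$ alternates affine maps with the node-wise function $\max(0,\cdot)$. A safety property consists of a precondition $\mathcal P$ on the input and a postcondition $\mathcal Q$ describing the undesired outputs.

### 2.1 The #DNN-Verification Problem

Following Marzari et al. [2023], we discretize the inputs. After rescaling, $\mathcal P$ describes the grid $X=\{0,\dots,2^b-1\}^d$. A *box* is a product of $d$ integer intervals in $X$. The violation points and the *violation rate* are
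$$\Gamma=\{x\in X:\mathcal Q(\mathcal N(x))\},\qquad VR=|\Gamma|/2^n .$$

Throughout, $0<\varepsilon\le1/2$ and
$$L=\lceil\ln(1000n/\varepsilon)\rceil .$$
The notations $\tilde O$ and $\tilde\Omega$ hide powers of $L$, and $\lesssim$ hides absolute constants.

We use two standard facts. The Efron–Stein inequality says that a function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F_j$ does not depend on the $j$-th variable. The Margulis–Russo formula says that if $T_s$ contains each element of a finite set independently with probability $s$, then
$$\frac{d}{ds}\mathbb E F(T_s)=\sum_j\mathbb E\big[F(T_s\cup j)-F(T_s\setminus j)\big].$$

## 3 #DNN-Verification and Sampled Count

In this section, we formalize the access that a counter has to the network and state the limits it imposes.

### 3.1 Problem Formulation

**Definition 1** (*Box Sampler*). A *call* specifies a box $R$ and one of the sets $\Gamma$ and $X\setminus\Gamma$. The sampler returns a fresh uniformly random point of that set in $R$, or reports that there is none.

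**Definition 2** (*Sampled Count Problem*).

**Input**: The numbers $d,b,\varepsilon$ and a box sampler for $\langle\mathcal N,\mathcal P,\mathcal Q\rangle$.

**Output**: A number that lies in $[(1-\varepsilon)VR,(1+\varepsilon)VR]$ with probability at least $2/3$.

One call settles a `SAT`/`UNSAT` query for $\mathcal Q$ or $\neg\mathcal Q$ on a discretized box. The model therefore includes both the sampling step of `CountingProVe` and its exact count at the leaf, with the timeout read as a budget of calls. It excludes methods that inspect the weights.

### 3.2 Hardness of the Sampled Count

**Theorem 1.** *There is a constant $C_0$ such that, whenever $db\ge C_0L$, every algorithm for the Sampled Count problem makes*
$$\Omega\!\left(\frac{d\,b^2}{\varepsilon^2L^2}\right)$$
*calls in the worst case. This holds even for ReLU networks of size polynomial in $db/\varepsilon$.*

The proof is in the Appendix. It hides $P\approx n/L$ independent densities in $\Gamma$, so that $|\Gamma|$ is essentially their product. Estimating the product takes about $P^2/\varepsilon^2$ coin tosses, while a call reveals no more than $O(d)$ tosses on average.

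A *schedule* is a sequence in which each input node occurs $b$ times. Its *cells* are the boxes obtained by halving the nodes along an initial segment of the sequence, keeping either half each time.

**Corollary 2.** *Suppose $db\ge C_0L$. For every fixed schedule, an algorithm for the Sampled Count problem whose calls use only cells of that schedule makes $\Omega(d^2b^2/(\varepsilon^2L^2))$ calls in the worst case.*

*Proof.* Reading the input bits in the order of the schedule identifies $X$ with $\{0,\dots,2^n-1\}$ and turns cells into intervals. Apply Theorem 1 with one input of $n$ bits. ∎

A binary input can be cut in only one way, so for $b=1$ the corollary covers cyclic node selection. For $b>1$ it covers midpoint cuts. Median cuts are subject to Theorem 1.

## 4 ShuffleCount for Approximate Count

A fixed schedule wastes information: a sample has $d$ coordinates, but the standard estimator uses only one of them. Our counter uses many at once.

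**Theorem 3.** *For every $\Gamma\subseteq X$, `ShuffleCount` solves the Sampled Count problem with $O(d^{6/5}b^2L^5/\varepsilon^2)$ calls. It samples only violation points, and its calls can be made in three parallel rounds.*

The intuition is as follows. Draw a violation point $x$ and reveal its bits in any order. The negative logarithms of their conditional probabilities, which we call *surprises*, add up to $\ln|\Gamma|$. If the next bit is chosen at random from a group, its surprise can be replaced by the group's average. Every sample is informative about all the terms of this average.

The difficulty is that the average can change abruptly, as it does when enough bits of an error-correcting code are known. We show that, apart from small noise, it can only decrease. Large changes are therefore confined to a few places, and a pilot run can find them.

**Windows.** Set $J=\max\{2,\lceil d^{1/5}\rceil\}$. The $p$-th *plane* consists of the $p$-th most significant bits of all $d$ nodes. In each plane, assign every bit independently to one of $J$ *windows*, uniformly at random. Order the $bJ$ windows by plane and then by index.

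The *past* of a window $W$ consists of the bits in earlier windows. For $T\subseteq W$, let $R(W,T)$ be the set of inputs that agree with $x$ on the past and on $T$. This set fixes a leading segment of each node, so it is a box. It contains $x$.

**Slots.** Let $s_k=1-(1-1/J)^k$. The $k$-th *slot* is $I_k=[s_{k-1},s_k]$, and its length $\lambda_k$ satisfies
$$\lambda_{k+1}\le\lambda_k\le2\lambda_{k+1},\qquad \lambda_k\le \frac1J,\qquad \lambda_k\le\frac{2(1-s)}J\quad(s\in I_k).\tag{1}$$
A *stratum* is a pair $(W,k)$ with $1\le k\le JL$. There are $K=bJ^2L$ strata.

**Probes.** To estimate logarithms without bias, we split them into polynomials. For $m\in\{1,2,4,\dots\}$ and $q\in[0,1]$, define the *losses*
$$\ell_m(0,q)=\sum_{k=m+1}^{2m}\frac{q^k}k,\qquad \ell_m(1,q)=\frac{(1-q^m)^2}{2m}.$$
Let $\varphi_m(z,y)$ be obtained from $\ell_m(z,q)$ by replacing each power $q^k$ with $\binom yk/\binom{2m}k$. If $y\sim\mathrm{Bin}(2m,q)$, then $\mathbb E\varphi_m(z,y)=\ell_m(z,q)$.

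For $f\in\{0,1\}$, an $(m,f)$-*probe* of the stratum $(W,k)$ is computed as follows.

1. Draw $s$ uniformly from $I_k$. Put each bit of $W$ in $T$ independently with probability $s$.
2. Sample $2m$ violation points from $R(W,T)$.
3. For $i\in W\setminus T$, let $z_i$ indicate that bit $i$ of $x$ equals $f$. Let $y_i$ be the number of samples whose bit $i$ equals $f$.
4. Return $\displaystyle Y=\frac{\lambda_k}{1-s}\sum_{i\in W\setminus T}\varphi_m(z_i,y_i)$.

**Algorithm 1:** `ShuffleCount`. Here $\eta=\varepsilon/(CL)$ for a sufficiently large constant $C$.

1. Sample $x$ from $\Gamma$. If there is no such point, return $0$.
2. Draw the windows.
3. For each power of two $m\le e^L$ and each $f\in\{0,1\}$, set $\alpha=Ln/(mJ)$ and compute $E_{m,f}$ from $(m,f)$-probes:
   - **If $m\le d/J$**, set $N=\lceil\alpha/\eta^2\rceil$ and $\theta=\sqrt{\alpha/K}$. In each stratum, draw $N$ pilot pairs $(Y,Y')$ and let $\hat\sigma^2$ be the average of $(Y-Y')^2/2$. Then average $\lceil N(1+\hat\sigma/\theta)\rceil$ fresh probes. Let $E_{m,f}$ be the sum of these $K$ averages.
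   - **If $m>d/J$**, draw $\lceil K\alpha/\eta^2\rceil$ probes, each from an independent uniformly random stratum. Let $E_{m,f}$ be $K$ times their average.
4. Return $2^{-n}\exp\big(\sum_{m,f}E_{m,f}\big)$.

Several ingredients have precedents. Averaging the chain rule over random orders is the idea behind Owen's [1972] diagonal formula and the area theorem of Ashikhmin et al. [2004]. Our correlation budget is a version of the pinning lemma [Montanari, 2008; Raghavendra and Tan, 2012], which Anari et al. [2024] use for the opposite reduction, from sampling to counting.

Lemma 4(c) is a form of Vovk's [1990] mixability, and Lemma 6 is a leave-one-out estimate of the kind used by Bousquet et al. [2020]. Deducing concentration of a monotone quantity from concentration of its integral is familiar from overlap bounds [Barbier and Macris, 2019]. The allocation of probes follows Neyman [1934].

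### 4.1 Properties of the Losses

Fix $m$ and write $\ell,\varphi$ for $\ell_m,\varphi_m$. Put
$$h(q)=q\,\ell(1,q)+(1-q)\,\ell(0,q),\qquad g(q)=\frac{q-q^{m+1}}m .$$

**Lemma 4.** *The following hold for $p,q\in[0,1]$.*

*(a) $0\le\ell\le1$, $\ 0\le h\le2/m$, and $0\le g\le1/m$.*

*(b) The function $g-h$ is concave, and $g(q)+g'(q)(p-q)-g(p)\ge q^{m-1}(p-q)^2$.*

*(c) If $z\sim\mathrm{Bernoulli}(p)$ and $u=\ell(z,q)-\ell(z,p)$, then $\mathbb Ee^{-u}\le1$ and $\mathbb Eu^2\le3\,\mathbb Eu$.*

*(d) Let $z,y_1,\dots,y_{2m}$ be independent $\mathrm{Bernoulli}(q)$ bits, and let $\xi=\varphi(z,\sum_r y_r)-\ell(z,q)$. Then $\xi$ is orthogonal to every affine function of these bits, and $\mathbb E\xi^2\le3(1-q)q^m$.*

*Proof.* Part (a) follows from the definitions, using $(1-q)\sum_{k>m}q^k/k\le1/m$.

Let $\omega(q)=\sum_{k=m}^{2m-1}q^{k-1}$. Differentiation gives
$$\partial_q\ell(0,q)=q\,\omega(q),\qquad \partial_q\ell(1,q)=-(1-q)\,\omega(q).\tag{2}$$
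Hence $h''=-\omega\ge-mq^{m-1}\ge g''$. The left side of the inequality in (b) equals
$$\frac{(p-q)^2}m\sum_{j=0}^{m-1}(j+1)q^jp^{m-1-j},$$
and its last term gives the bound.

For (c), assume $0<p,q<1$, since the boundary cases follow by continuity. By (2),
$$\partial_q\mathbb Ee^{-u}=\omega(q)\Big[p(1-q)e^{\ell(1,p)-\ell(1,q)}-(1-p)q\,e^{\ell(0,p)-\ell(0,q)}\Big].$$
The logarithm of the ratio of the first bracketed term to the second is $\int_p^q\big(\omega(t)-\frac1{t(1-t)}\big)dt$. The integrand is negative because $\omega(t)\le1/(1-t)$. So $\mathbb Ee^{-u}$ is largest at $q=p$, where it equals $1$. The second claim follows from $u^2\le3(e^{-u}-1+u)$ for $|u|\le1$.

For (d), the cases $q\in\{0,1\}$ are trivial. We have $\mathbb E[\xi\mid z]=0$. By symmetry, the numbers $\mathbb E[\xi(y_r-q)]$ are all equal. Their sum is $q(1-q)\,\mathbb E[\partial_q\ell(z,q)]$, which vanishes by (2). This proves orthogonality.

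To bound the variance, let $\varphi^\circ$ be obtained from $\ell$ by replacing $q^k$ with $y_1\cdots y_k$. Since $\varphi$ averages $\varphi^\circ$ over the orderings of the samples, it suffices to bound the variance of $\varphi^\circ$ given $z$.

For $z=0$, the variable $\varphi^\circ$ lies in $[0,1]$ and is nonzero with probability $q^{m+1}$. For $z=1$, its range has length $1/m$. Two independent copies can then differ only if one starts with $m$ ones and the other contains a zero. Its variance is therefore at most $m^{-2}q^m\cdot2m(1-q)$. Weighting the two cases by $1-q$ and $q$ gives (d). ∎

### 4.2 A Provable Variance Bound

Fix $m\le e^L$ and $f$. Fix a window $W$ of size $w\ge1$, and condition on the past of $x$. Until Lemma 9, expectations include the remaining randomness of $x$.

Let $z_i$ indicate that bit $i$ of $x$ equals $f$. For $T\subseteq W$, put
$$q_i(T)=\Pr\big(z_i=1\mid z_{T\setminus i}\big),\qquad \ell_i(T)=\ell\big(z_i,q_i(T)\big).$$
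Give the bits of $W$ independent uniform times $\tau_i\in[0,1]$, and let $T_s=\{i:\tau_i\le s\}$. The quantity $\ell_i(T_s)$ does not depend on $\tau_i$. For an interval $G\subseteq[0,1]$, define
$$A(s)=\sum_{i\in W}\ell_i(T_s),\qquad A_G(s)=\frac1{|G|}\sum_{i:\,\tau_i\in G}\ell_i(T_s),\qquad S(s)=A_{(s,1]}(s).$$
A probe equals $\lambda_k\hat S(s)$, where $\hat S(s)$ is $S(s)$ with each loss replaced by its estimate.

For $i\ne j$, write $q_{ij}^-=q_i(T_s\setminus j)$ and $q_{ij}^+=q_i(T_s\cup j)$. Define
$$u_{ij}(s)=\ell_i(T_s\setminus j)-\ell_i(T_s\cup j),\qquad \psi(s)=\sum_{i\ne j}\mathbb E\big[g(q_{ij}^-)-g(q_{ij}^+)\big].$$
The function $\psi$ measures how much the bits tell us about one another.

Since $q_{ij}^-$ is a conditional expectation of $q_{ij}^+$, and $\mathbb Eu_{ij}=\mathbb E[h(q_{ij}^-)-h(q_{ij}^+)]$, Lemma 4(b,c) gives
$$\mathbb Eu_{ij}^2\le3\,\mathbb Eu_{ij},\qquad \sum_{i\ne j}\mathbb Eu_{ij}\le\psi,\qquad \sum_{i\ne j}\mathbb E\big[(q_{ij}^-)^{m-1}(q_{ij}^+-q_{ij}^-)^2\big]\le\psi.\tag{3}$$
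The Margulis–Russo formula yields $-\frac d{ds}\mathbb EA(s)\le\psi(s)$, and
$$\Psi:=\int_0^1\psi=\sum_{i\in W}\mathbb E\big[g(q_i(\emptyset))-g(q_i(W))\big].\tag{4}$$
Finally, set $v(0)=0$ and, for $0<s<1$,
$$v(s)=\frac wm\left(\frac1{1-s}+\min\Big\{\frac1s,w\Big\}\right)+\psi(s).$$

We first bound the noise due to the samples.

**Lemma 5.** *For $0<s<1$, $\ \mathbb E(\hat S(s)-S(s))^2\le3v(s)$.*

*Proof.* Condition on $T_s$ and $z_{T_s}$. Then $x$ and the $2m$ samples are independent and identically distributed. For $i\notin T_s$, let $\xi_i$ be the error in Lemma 4(d). Bits with $q_i\in\{0,1\}$ have $\xi_i=0$ and can be ignored.

Let $\rho_{ij}$ be the conditional correlation of $z_i$ and $z_j$. Expand $\xi_i$ and $\xi_j$ in products of their $2m+1$ standardized bits. Products with different index sets are orthogonal, and products with the same index set of size $k$ have inner product $\rho_{ij}^k$. By Lemma 4(d), only sizes $k\ge2$ occur. Consequently,
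$$|\mathbb E\xi_i\xi_j|\le\tfrac12\rho_{ij}^2\big(\mathbb E\xi_i^2+\mathbb E\xi_j^2\big).$$

Because $z_j$ is binary, $\mathbb E(q_{ij}^+-q_i)^2=\rho_{ij}^2q_i(1-q_i)$. Thus
$$\rho_{ij}^2\,\mathbb E\xi_i^2\le3q_i^{m-1}\,\mathbb E(q_{ij}^+-q_i)^2,\qquad \mathbb E\xi_i^2\le3/m .$$
Now remove the conditioning. The event $i,j\notin T_s$ has probability $(1-s)^2$ and is independent of $q_{ij}^\pm$. Summing, dividing by $(1-s)^2$, and using (3) gives the bound $3w/(m(1-s))+3\psi(s)$. ∎

Next, a random subset of the losses predicts their total.

**Lemma 6.** *We have $\mathbb E(A_G(s)-A(s))^2\le 2w/(m|G|)+3\psi(s)$. For $s=0$ the last term can be omitted.*

*Proof.* The difference is $\sum_i\gamma(\tau_i)\ell_i(T_s)$, where $\gamma=\mathbf 1_G/|G|-1$ has mean zero. Each diagonal term of its square has expectation at most $2/(m|G|)$, because $\mathbb E\ell_i^2\le\mathbb E\ell_i\le2/m$.

For $i\ne j$, use the identity
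$$\ell_i(T_s)=\ell_i(T_s\setminus j)-\mathbf 1[\tau_j\le s]\,u_{ij}(s).\tag{5}$$
Averaging the $(i,j)$ term over $\tau_i$ and $\tau_j$ leaves $\big(\int_0^s\gamma\big)^2u_{ij}u_{ji}$. Since $|\int_0^s\gamma|\le1$, the claim follows from (3). ∎

Conditioning reduces entropy on average. The key step is that the total loss also decreases for an individual $x$, up to small noise.

**Lemma 7.** *For $0\le s\le t<1$ with $t>0$, we can write $A(s)-A(t)=\Delta_{s,t}+\xi_{s,t}$, where*
$$\Delta_{s,t}\ge0,\qquad \mathbb E\Delta_{s,t}\le\int_s^t\psi,\qquad \mathbb E\xi_{s,t}^2\lesssim v(s)+v(t).$$
*Moreover, $\mathbb ES(t)^2\lesssim w^2/m^2+v(t)$.*

*Proof.* Suppose $t<1/w$. Then $\mathbb EA(s)^2$ and $\mathbb EA(t)^2$ are at most $2w^2/m\le2v(t)$. Take $\Delta_{s,t}=0$, and use Lemma 6 for the last claim.

Otherwise, let $\mathcal F$ be generated by $\tau$ and $z_{T_t}$, and put
$$Z=A_{(t,1]}(s)-A_{(t,1]}(t),\qquad Z'=A_{[0,t]}(s)-A_{[0,t]}(t).$$
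Define $\Delta_{s,t}=\mathbb E[Z\mid\mathcal F]$. It is nonnegative by Lemma 4(c), and its mean is $\mathbb EA(s)-\mathbb EA(t)\le\int_s^t\psi$.

The variable $Z'$ involves only revealed bits, so it is $\mathcal F$-measurable. Therefore $\mathbb E(Z-\Delta_{s,t})^2\le\mathbb E(Z-Z')^2$. By Lemma 6, both $Z$ and $Z'$ approximate $A(s)-A(t)$ with mean square error $O(v(s)+v(t))$. This bounds $\xi_{s,t}$.

In the same way,
$$\mathbb E\operatorname{Var}(S(t)\mid\mathcal F)\le\mathbb E\big(S(t)-A_{[0,t]}(t)\big)^2\lesssim v(t).$$
Also $0\le\mathbb E[S(t)\mid\mathcal F]\le2|W\setminus T_t|/(m(1-t))$, and this bound has second moment $O(w^2/m^2+v(t))$. ∎

The integral over a slot depends only weakly on the random times. Put
$$B_k=\int_{I_k}S(s)\,ds,\qquad \beta_k=\lambda_k\int_{I_k}v+L\int_{I_k}\psi+\frac w{mJ^2}.$$

**Lemma 8.** *$\mathbb E\operatorname{Var}(B_k\mid z)\lesssim\beta_k$.*

*Proof.* Apply Efron–Stein to the times, comparing $B_k$ with the same integral after deleting bit $j$ from $W$. By (5), the difference is $O_j-V_j$, where
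$$O_j=\int_{I_k}\frac{\mathbf 1[\tau_j>s]\,\ell_j(T_s)}{1-s}\,ds,\qquad V_j=\int_{I'}\sum_{i\ne j}\frac{\mathbf 1[\tau_i>s]\,u_{ij}(s)}{1-s}\,ds,$$
and $I'=I_k\cap[\tau_j,1]$. Cauchy–Schwarz gives $\sum_j\mathbb EO_j^2\le2\lambda_k\int_{I_k}v$.

To bound $V_j$, define
$$U_j=\sum_{i\ne j:\ \tau_i\in I'}u_{ij}(\tau_i),\qquad \kappa_j=\int_{I_k}\sum_{i\ne j}\mathbb Eu_{ij}(s)\,ds .$$
Then $\mathbb EU_j\le\kappa_j$ and $\sum_j\kappa_j\le\int_{I_k}\psi$.

Given $z$ and $\tau_j$, the processes
$$M_i(s)=\mathbf 1[\tau_i\le s]-\int_0^{\min(s,\tau_i)}\frac{dt}{1-t}\qquad(i\ne j)$$
are orthogonal martingales, and $U_j-V_j=\sum_i\int_{I'}u_{ij}(s-)\,dM_i(s)$. The martingale isometry and (3) give
$$\mathbb E(U_j-V_j)^2\le\int_{I_k}\sum_{i\ne j}\mathbb Eu_{ij}(s)^2\,ds\le3\kappa_j .$$

We claim that $\mathbb Ee^{-U_j}\le1$ and $\mathbb Ee^{U_j}\le2$. Fix all the times. For the first bound, reveal $z_j$ and then the other bits in time order. By Lemma 4(c), each factor $e^{-u_{ij}(\tau_i)}$ has conditional mean at most $1$.

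For the second bound, let $U_j^a$ be computed as if $z_j=a$, for $a\in\{0,1\}$. Use an arbitrary fixed forecast whenever the conditioning event is impossible. Reveal the bits other than $z_j$ in time order. Now $q_{ij}^-$ is the true conditional probability, so Lemma 4(c) gives $\mathbb Ee^{U_j^a}\le1$. The claim follows from $e^{U_j}\le e^{U_j^0}+e^{U_j^1}$.

For all real $u$, we have $u^2\le(2+\max\{u,0\})(e^{-u}-1+u)$. We use this when $U_j\le4L$, and we use $u^2\le16L^2e^{u-4L}$ for $u>4L$. This gives
$$\mathbb EU_j^2\le(2+4L)\kappa_j+32L^2e^{-4L}\lesssim L\kappa_j+\frac1{mJ^2},$$
since $m,J\le e^L$. Summing over $j$ finishes the proof. ∎

We can now show that each probe lies close to an interval, and that these intervals have small total length. From here on, expectations also include the past and the choice of windows. Recall that $\alpha=Ln/(mJ)$.

**Lemma 9.** *For each stratum $\kappa$ there is an interval $H_\kappa$, determined by $x$ and the windows, such that*
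$$a=\sum_\kappa\mathbb E\big[\operatorname{dist}(Y_\kappa,H_\kappa)^2\mid x,\text{windows}\big],\qquad r=\sum_\kappa|H_\kappa|$$
*satisfy $\mathbb Ea\lesssim\alpha$ and $\mathbb Er\lesssim n/(mJ^2)$. If $m>d/J$, then also $\sum_\kappa\mathbb EY_\kappa^2\lesssim\alpha$.*

*Proof.* Empty windows contribute nothing. Fix a nonempty window, its past, and a slot $k$. Put $I_0=\{0\}$ and $\beta_0=0$. Let $\bar A_l$ be the average of $A$ over $I_l$, and let $\mu_l=\mathbb E[\bar A_l\mid z]$.

Call an error *small* if its second moment is $O((\beta_{k-1}+\beta_k+\beta_{k+1})/\lambda_k^2)$. Let $t\in I_k$ be the time of the probe. By (1) and Jensen's inequality, the following hold up to small errors.

- $Y/\lambda_k=A(t)$, by Lemmas 5 and 6.
- $\bar A_{k+1}\le A(t)\le\bar A_{k-1}$, by averaging Lemma 7 over the adjacent slots.
- $\bar A_l=\mu_l$ for $l=k\pm1$. This is exact for $l=0$. Otherwise it follows from Lemmas 6 and 8, since $\mathbb E[B_l\mid z]=\lambda_l\mu_l$.
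- $\mu_{k-1}=\mu_{k+1}+\delta_k$, where $\delta_k\ge0$ is the average of $\mathbb E[\Delta_{s,s'}\mid z]$ over $s\in I_{k-1}$ and $s'\in I_{k+1}$. This is Lemma 7 again.

Take $H=[\lambda_k\mu_{k+1},\lambda_k(\mu_{k+1}+\delta_k)]$. Then
$$\mathbb E\operatorname{dist}(Y,H)^2\lesssim\beta_{k-1}+\beta_k+\beta_{k+1},\qquad \mathbb E|H|\le\frac1J\int_{I_{k-1}\cup I_k\cup I_{k+1}}\psi .$$
By (1) and $\int_0^1\min\{1/s,w\}\,ds=1+\ln w\lesssim L$, we have
$$\sum_{k\le JL+1}\beta_k\lesssim\frac{Lw}{mJ}+L\Psi .$$
The expected lengths of the intervals in this window add up to at most $3\Psi/J$.

It remains to sum over the windows. Their sizes add up to $n$. Fix a plane, condition on the earlier planes, and let $F_j$ be the union of its first $j$ windows. By (4), a bit $i$ placed in window $j$ contributes to $\Psi$ the expectation of
$$g\big(\Pr(z_i=1\mid z_{F_{j-1}\setminus i})\big)-g\big(\Pr(z_i=1\mid z_{F_j\setminus i})\big).$$
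The sets $F_j\setminus i$ do not depend on the window of $i$, which is uniform. Averaging over $j$ therefore telescopes to at most $1/(mJ)$. Hence
$$\mathbb E\sum_W\Psi\le\frac n{mJ},$$
which proves the bounds on $a$ and $r$.

Finally, Lemmas 5 and 7 give $\mathbb EY^2\lesssim\beta_k+\lambda_k^2w^2/m^2$. We have $\sum_k\lambda_k^2\le1/J$ and $\mathbb E\sum_Ww^2\le b(d^2/J+d)$. For $m>d/J$, the total is $O(\alpha)$. ∎

### 4.3 ShuffleCount is Subquadratic

*Proof of Theorem 3.* Assume $\Gamma\ne\emptyset$. Let $M_{m,f}$ be the sum of the means of the $K$ probes, given $x$ and the windows.

*Bias.* Summing over all powers of two gives
$$\sum_m\ell_m(0,q)=-\ln(1-q)-q,\qquad \sum_m\ell_m(1,q)=1-q .$$
So if the observed value of a bit has conditional probability $\pi$, its losses over all $m$ and both $f$ add up to $-\ln\pi$.

For fixed $x$ and a fixed window, independence of $\ell_i(T_s)$ from $\tau_i$ gives
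$$\int_0^1\mathbb E_\tau S(s)\,ds=\mathbb E_\tau\sum_{i\in W}\ell_i(T_{\tau_i}).$$
Sum this over all $m$, $f$ and windows. By the chain rule, the right side becomes the surprise of $x$, which is $\ln|\Gamma|$.

The algorithm omits the degrees $m>e^L$ and a final time interval of length at most $e^{-L}$. The omitted terms are nonnegative, and $\mathbb ES(s)\le2w/m$. Hence
$$\mathbb E\Big|\ln|\Gamma|-\sum_{m\le e^L,\,f}M_{m,f}\Big|\le16ne^{-L}\le0.016\,\varepsilon.\tag{6}$$

*Degrees $m\le d/J$.* Condition on $x$ and the windows. In stratum $\kappa$, let $r_\kappa=|H_\kappa|$ and let $a_\kappa$ be its contribution to $a$. Let $c_\kappa^2\le r_\kappa^2/4$ be the variance of the probe after clipping it to $H_\kappa$. The probe itself has standard deviation at most $c_\kappa+\sqrt{a_\kappa}$.

Clipping can only decrease $\hat\sigma$. After clipping, $\hat\sigma^2$ is an average of $N$ independent variables in $[0,r_\kappa^2/2]$ with mean $c_\kappa^2$. Chebyshev's inequality gives $c_\kappa^2\Pr(\hat\sigma^2<c_\kappa^2/2)\le2r_\kappa^2/N$. Consequently,
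$$\mathbb E\frac{c_\kappa^2}{1+\hat\sigma/\theta}\le\sqrt2\,\theta c_\kappa+\frac{2r_\kappa^2}N .$$

The second stage uses fresh probes, so $E_{m,f}$ is unbiased for $M_{m,f}$. Its variance is
$$O\!\left(\frac{a+\theta r}N+\frac{r^2}{N^2}\right).$$
Since $\mathbb E\hat\sigma\le c_\kappa+\sqrt{a_\kappa}$, the expected number of probes is $O\big(NK+(N/\theta)(r+\sqrt{Ka})\big)$.

Now remove the conditioning. The choice $J^5\ge d$ ensures that
$$\frac n{mJ^2}\le bL\sqrt{\frac{Jd}m}=\sqrt{K\alpha}.$$
Lemma 9 thus gives $\mathbb Er\lesssim\min\{\alpha,\sqrt{K\alpha}\}$ and $\mathbb Ea\lesssim\alpha$. By Jensen's inequality,
$$\mathbb E|E_{m,f}-M_{m,f}|\lesssim\sqrt{\alpha/N}+\alpha/N\lesssim\eta .$$
Here $\alpha\ge1$, so the expected number of probes is $O(NK)=O(K\alpha/\eta^2)$.

*Degrees $m>d/J$.* By Lemma 9, $K$ times a probe of a random stratum has second moment $O(K\alpha)$. Again $\mathbb E|E_{m,f}-M_{m,f}|\lesssim\eta$.

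*Conclusion.* There are $O(L)$ pairs $(m,f)$. For large $C$, these bounds and (6) show that $\sum E_{m,f}$ differs from $\ln|\Gamma|$ by at most $\varepsilon/20$ in expectation. The difference is therefore at most $\varepsilon/2$ with probability at least $9/10$, and then the output is correct.

A probe costs $2m$ calls, and $mK\alpha=L^2Jdb^2$. The expected number of calls is therefore
$$O\Big(\sum_{m\le e^L}m\,\big(K\alpha/\eta^2+1\big)\Big)=O\big(d^{6/5}b^2L^5/\varepsilon^2\big).$$
Stopping at ten times this bound leaves success probability at least $4/5$. The three rounds are the choice of $x$, the pilots, and the remaining probes. ∎

As usual, the median of $O(\log(1/\delta))$ runs yields a confidence interval for $VR$ of relative width $O(\varepsilon)$ at level $1-\delta$.

## 5 Discussion

For counters that see a network through box samples, the two optimizations proposed for `CountingProVe` have different prospects. In the range of Theorem 1, no strategy improves on the factor $b^2/\varepsilon^2$ by more than logarithms. Node selection can lower the exponent of $d$ from $2$ to $6/5$, but not below $1$. The exact exponent remains open.

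Theorem 3 counts calls to an exact sampler, which is itself hard to implement for general networks. We make no claim about practical running times. Its proof uses no property of networks, so it applies to any counting problem whose solutions can be sampled uniformly after fixing an arbitrary set of Boolean variables.

## References

- T. Adar. Tight simulation of a distribution using conditional samples. Preprint, 2025.
- N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.
- A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.
- J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Relat. Fields*, 2019.
- O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
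- C. Canonne, D. Ron, and R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 2015.
- C. Gomes, J. Hoffmann, A. Sabharwal, and B. Selman. From sampling to model counting. *IJCAI*, 2007.
- M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 1986.
- L. Marzari, D. Corsi, F. Cicalese, and A. Farinelli. The #DNN-Verification problem: counting unsafe inputs for deep neural networks. *IJCAI*, 2023. arXiv:2301.07068.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- J. Neyman. On the two different aspects of the representative method. *J. R. Stat. Soc.*, 1934.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
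- D. Ron and G. Tsur. The power of an example: hidden set size approximation using group queries and conditional sampling. *ACM Trans. Comput. Theory*, 2016. arXiv:1404.5568.
- D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 2009.
- V. Vovk. Aggregating strategies. *COLT*, 1990.

# Appendix: Supplementary Material

## A Proof of Theorem 1

The notation here is independent of Section 4. Hiding information at many scales of a tree also appears in the interval-sampling lower bound of Canonne et al. [2015].

Suppose an algorithm succeeds with $T$ calls. We may assume $T\le n^2/\varepsilon^2$. A probability is *negligible* if it can be made arbitrarily small by increasing $C_0$.

### The Networks

Let $c=\lceil12\log_2(n/\varepsilon)\rceil=O(L)$. We build $D$ complete $B$-ary trees of height $h$.

- If $b\ge c$, take $D=d$, $B=2^c$ and $h=\lfloor b/c\rfloor$. The leaves of tree $i$ are the first $B^h$ values of input $i$, in order. Its vertices are thus intervals.
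- If $b<c$, form $D=\lfloor d/\lceil c/b\rceil\rfloor$ disjoint groups of $\lceil c/b\rceil$ inputs. Each group gives a tree of height $h=1$, whose $B=2^{b\lceil c/b\rceil}$ leaves are its joint values. The network ignores the leftover inputs.

In both cases $(n/\varepsilon)^{12}\le B\le(n/\varepsilon)^{O(1)}$, and
$$P:=Dh\ge\frac n{4c},\qquad Dh^2\ge\frac{db^2}{4c^2}.\tag{7}$$

Fix a large constant $C_1$, and let $\zeta$ be a power of two between $C_1\varepsilon/\sqrt P$ and twice that number. For large $C_0$ we have $\zeta\le1/2$. Choose independent uniform signs $\sigma_{ij}$ for $i\le D$ and $j\le h$, and put $\rho_{ij}=(1+\zeta\sigma_{ij})/2\in[1/4,3/4]$.

A vertex at level $j\ge1$ of tree $i$ is *open* with probability $\rho_{ij}$, and *closed* otherwise. Roots are open. A vertex is *live* if it and all its ancestors are open. An input is unsafe exactly when it selects a live leaf in every tree.

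Given the signs, we make the open/closed bits $k$-wise independent, where $k\ge B$ is a sufficiently large polynomial in $n/\varepsilon$. To do so, evaluate a random polynomial of degree less than $k$ over a binary field at the name of the vertex, and compare the result with a threshold. Membership in $\Gamma$ is then computed by a Boolean circuit of polynomial size.

ReLUs implement Boolean gates. They also extract the bits of an integer input, through $\mathbf 1[x\ge a]=\mathrm{ReLU}(x-a+1)-\mathrm{ReLU}(x-a)$. We obtain a network of polynomial size whose output is $-1$ on $\Gamma$ and $+1$ elsewhere on $X$. Let $\mathcal Q$ state that the output is negative.

Put $\gamma=B^{-1/3}$. Call the trees *regular* if, for all $i,j$, every vertex at level $j-1$ of tree $i$ has $(1\pm\gamma)\rho_{ij}B$ open children. By Hoeffding's inequality, regularity fails with probability at most $2n2^n\exp(-B^{1/3}/8)$, which is negligible. For regular trees,
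$$\ln|\Gamma|=\text{a known constant}+\operatorname{artanh}(\zeta)\sum_{i,j}\sigma_{ij}\pm2P\gamma .$$
Since $2P\gamma\le\varepsilon$, a correct output determines $\sum\sigma_{ij}$ within $3\varepsilon/\zeta\le3\sqrt P/C_1$.

### A Local Sampler

We replace the sampler with one that reads few bits. To *test* a vertex, read the bits on its path from the root, stopping at the first closed one.

To sample a safe point, test the points of the box in uniformly random order until a safe one is found or the box is exhausted. This is exact. For now, abort if the scan reads more than $B$ previously unread bits.

To sample a violation point, treat the trees independently, and draw ignored inputs uniformly. If $b<c$, test the permitted leaves in random order until a live one is found. This too is exact.

If $b\ge c$, let $I$ be the interval of permitted leaves. A vertex is *partial* if it meets $I$ without being contained in it. The partial vertices lie on at most two paths from the root. A vertex is *maximal* if it is contained in $I$ and no proper ancestor is. Proceed as follows.

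1. Read both paths of partial vertices from the root, stopping each at its first closed vertex.
2. Test the maximal vertices in order of increasing level until a live one is found, say at level $j$. If there is none, report that the box has no violation.
3. Test the vertices of level $\min\{j+1,h\}$ contained in $I$, in uniformly random order, until a live one is found.
4. From that vertex, move repeatedly to a uniformly random open child until a leaf is reached.

Abort if a required choice is impossible.

On regular trees, the report in step 2 is correct, and the sample is exact if $j=h$. If $j<h$, at least $B/8$ live vertices of level $j+1$ lie inside $I$, while at most two partial ones are left out. By regularity, the sizes of their subtrees, and the probabilities of the reachable leaves, agree up to factors $1+O(h\gamma)$. The total variation error per tree is therefore $O(h\gamma+1/B)$. Over all calls it is $O(Tn\gamma)$, which is negligible.

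In step 3, every bit read at a level less than $j$ has already been read in steps 1 and 2. Step 3 thus reads at most $O(B^2)$ further bits, and a whole call reads $O(D(hB+B^2))$ new bits. Choose $k$ larger than the resulting bound for $T$ calls. The transcript then has the same distribution as with fully independent bits, which we assume from now on.

In a scan for a safe point, each new bit ends the scan with probability at least $1/4$. The probability that any such scan aborts is at most $T(3/4)^B$. This is negligible, and we drop that abort rule.

### Simulation with Coins

Call a bit *exposed* if it has been read outside step 4, or if its vertex has been chosen in step 4. We now modify step 4: choose a uniformly random unexposed child and set its bit to open. In the modified process, given the signs and the history, the unexposed bits remain independent with their original biases.

Consider one descent step from a vertex with $e\le B/2$ exposed children, $e_1$ of them open. Let $N\sim\mathrm{Bin}(B-e,\rho)$ count its open unexposed children. The two rules give joint distributions of the resulting bits and the chosen child. Their overlap is at least
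$$\mathbb E\min\left\{\frac N{N+e_1},\ \frac N{\rho(B-e)}\right\}=1-O\big(e/B+B^{-1/2}\big),$$
where $0/0$ is read as $0$. The same error bound holds trivially when $e>B/2$.

The modified process can be run without knowing the signs. Whenever it reads an unexposed bit at level $j$ of tree $i$, it tosses a coin of bias $\rho_{ij}$. Each call needs $O(D)$ tosses in expectation:

- In a scan for a safe point, and on each path in step 1, a closed outcome ends the search.
- In step 2, and in the leaf scan for $b<c$, an open outcome ends the search.
- In step 3, a test uses at most two coins. Since exposed vertices have exposed ancestors, a test that uses any coin succeeds with probability at least $1/16$.

The expected total number of exposed bits is therefore $O(Tn)$.

Now switch the at most $Tn$ descent steps to the modified rule one at a time, in chronological order. At each switch, the preceding history comes from the modified process, so the overlap bound applies. The total variation error is
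$$O\big(Tn\,(Tn/B+B^{-1/2})\big),$$
which is negligible.

We have obtained a procedure that makes $F$ coin tosses, with $\mathbb EF=O(TD)$. With probability at least $1/2$, it estimates $\sum\sigma_{ij}$ within $3\sqrt P/C_1$.

### Counting the Tosses

Given the transcript of this procedure, the signs remain independent, because the likelihood factors over the coins. Let $m_{ij}$ be their posterior means. A toss with outcome $\xi\in\{\pm1\}$ changes one of these means from $m$ to $(m+\zeta\xi)/(1+m\zeta\xi)$. This is a martingale step of size at most $2\zeta$. Hence
$$\mathbb E\sum_{i,j}m_{ij}^2\le4\zeta^2\,\mathbb EF .$$

Suppose $\mathbb EF\le P/(80\zeta^2)$. By Markov's inequality, with probability at least $9/10$ the posterior variance $\sum(1-m_{ij}^2)$ of the sum of the signs is at least $P/2$. In that case, the Berry–Esseen theorem bounds the posterior probability of any interval of length $6\sqrt P/C_1$ by $O(1/C_1+P^{-1/2})$. This is at most $1/10$ for large $C_1$ and $C_0$. The procedure would then succeed with probability at most $1/5$, a contradiction.

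Therefore $TD\gtrsim P/\zeta^2\gtrsim P^2/\varepsilon^2$. By (7),
$$T\gtrsim\frac{Dh^2}{\varepsilon^2}\gtrsim\frac{d\,b^2}{\varepsilon^2L^2}.\qquad∎$$
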